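\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\Leb}{\mathrm{Leb}_{[0,1]}}
\newcommand{\Risk}{\mathcal{R}_\alpha}
\DeclareMathOperator{\spt}{spt}

\title{Worst-case spectral risk and multi-marginal optimal transport via sorting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ennaji, M\'erigot, Nenna and Pass proved that finding the worst case of a spectral risk measure over the couplings of $d$ given marginals amounts to a linear transport problem with $d+1$ marginals, and they characterized the optimal plans of that problem. We give a short proof of their theorem based on a single operation: draw $n$ independent points from a plan, re-pair them by sorting, and pick one of the new pairs at random. This preserves the marginals, strictly improves the plan unless it is already monotone, and drives its value to the spectral risk as $n\to\infty$. The proof needs no result from optimal transport, no disintegration or gluing, and no existence of optimizers.
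\end{abstract}

\tableofcontents

\section{Introduction}

A loss $b(x_1,\dots,x_d)$, such as the payout of a derivative or the overflow of a river, is often driven by risk factors that can be modelled one at a time, while little is known about how they move together. A cautious assessment then uses the least favourable joint law. When risk is quantified by a spectral risk measure, this means maximizing a nonlinear functional over the couplings of prescribed marginals. Ghossoub, Hall and Saunders \cite{GHS} developed a duality theory for this problem.

The main theorem of Ennaji, M\'erigot, Nenna and Pass \cite[Theorem 18]{EMNP} makes the problem linear. One adds a variable $x_0$, distributed like the spectral function, and maximizes the integral of $x_0\,b(x_1,\dots,x_d)$. A plan is optimal exactly when it couples $x_0$ and $b$ monotonically and the law of $(x_1,\dots,x_d)$ is a worst case.

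The proof in \cite{EMNP} has three ingredients: the value of a plan is at most the spectral risk; equality holds precisely for monotone plans; and every coupling of the risk factors extends to a monotone plan. The first two are deduced from Carlier's theorem on supermodular transport problems \cite{Carlier} and from the uniqueness of the coupling with monotone support. The third is obtained by gluing two disintegrations. One direction of the proof also invokes the existence of an optimal plan. The recent paper of Cances, M\'erigot and Nenna \cite{CMN} explains the equivalence along the same lines. One can lighten this route with classical tools, namely the Hardy--Littlewood inequality \cite[Theorem 378]{HLP}, an analysis of its equality case, and the distributional transform \cite{Ruschendorf}; compare \cite[Theorem 10]{Pichler}. The inequality, its equality case and the extension must then each be established in turn.

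Our aim is to replace all three by one construction. We take an independent sample from a plan, sort the values of $x_0$, and sort the risk factors according to $b$. Sorting only permutes each list, so the marginals are unchanged. It increases the total surplus, strictly so if some pair was out of order. Finally, a sorted sample approximates the quantile function, so the average surplus tends to the spectral risk. The theorem follows from these three observations in a few lines. No monotone extension is ever built, and atoms require no separate treatment. The only theorems used are the strong law of large numbers and the convergence of expectations under uniform integrability.

The construction has several precedents. The finite exchange argument is the rearrangement inequality \cite[Theorem 368]{HLP}, and passing from finite rearrangements to integrals is classical \cite{Lorentz}. Gangbo and McCann \cite{GM} perturb a plan by permuting independent points, and Beiglb\"ock \cite{Beiglbock} derives optimality from cyclical monotonicity by the ergodic theorem. Closest to our construction is minibatch transport, where optimal matchings between samples of two marginals are averaged into an admissible plan; see Fatras et al.\ \cite{Fatras} and, for the large batch limit, Bo\"it\'e, Delon and Nadjahi \cite{BDN}. What we add is the observation that, when the sample is drawn from the plan being tested and is sorted through $b$, this one device gives the entire equivalence, including the characterization of optimizers.

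Section \ref{sec:prelim} sets up the two problems, and Section \ref{sec:proof} contains the whole proof. Section \ref{sec:heavy}, on which that proof does not depend, goes beyond the integrability conditions used in \cite{EMNP}.

\section{Preliminaries and the two problems}\label{sec:prelim}

\paragraph{Notation}
Let $\mu_1,\dots,\mu_d$ be Borel probability measures on Polish spaces $X_1,\dots,X_d$, and let $b$ be a real Borel function of $z=(x_1,\dots,x_d)$. We write $\Gamma(\mu_1,\dots,\mu_d)$ for the set of couplings of these measures and $\#$ for the push-forward. A probability measure $\mu$ on $\R$ has distribution function $F_\mu(t)=\mu((-\infty,t])$ and quantile function $F_\mu^{-1}(m)=\inf\{t:F_\mu(t)\ge m\}$, $0<m<1$. The latter is nondecreasing and pushes $\Leb$ forward to $\mu$.

\paragraph{Worst-case spectral risk}
Fix a nondecreasing, hence bounded, function $\alpha:[0,1]\to[0,\infty)$. The associated \emph{spectral risk measure} is
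\[
\Risk(\mu)=\int_0^1\alpha(m)F_\mu^{-1}(m)\dd m,
\]
and the first problem is to
\begin{equation}\label{eq:risk}
\text{maximize }\ \Risk(b_\#\gamma)\ \text{ over }\ \gamma\in\Gamma(\mu_1,\dots,\mu_d).
\end{equation}

\paragraph{The transport problem}
Put $\mu_0=\alpha_\#\Leb$, a measure on $X_0=[\alpha(0),\alpha(1)]$. The second problem is to
\begin{equation}\label{eq:ot}
\text{maximize }\ J(\pi)=\int x_0\,b(z)\dd\pi(x_0,z)\ \text{ over }\ \pi\in\Gamma(\mu_0,\mu_1,\dots,\mu_d).
\end{equation}
We call such a $\pi$ a \emph{plan}. Under $\pi$, the law of $z$ is denoted by $\gamma_\pi$, and the law of $(x_0,b(z))$ by $\tau_\pi$.

\begin{definition}[Monotone plan]
Two points $(a,y)$ and $(a',y')$ of $\R^2$ are \emph{discordant} if $(a-a')(y-y')<0$. A set is \emph{monotone increasing} if it contains no discordant pair. A plan $\pi$ is \emph{monotone} if $\spt\tau_\pi$ is monotone increasing.
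\end{definition}

Until Section \ref{sec:heavy} we assume that
\begin{equation}\label{eq:int}
b\in L^1(\gamma)\quad\text{for every }\gamma\in\Gamma(\mu_1,\dots,\mu_d).
\end{equation}

\begin{remark}\label{rem:setting}
This is the setting of \cite{EMNP}. There $\Risk$ is real valued (Definition 10), and the proof applies Lemma 12 to each $b_\#\gamma$, which requires $\int b\dd\gamma>-\infty$. Apart from the trivial case $\alpha=0$ a.e., these two conditions amount to \eqref{eq:int}, since $\alpha$ is bounded below by a positive constant near $1$.

Some finiteness condition is necessary. Take $d=1$, $\alpha(m)=m+\frac12$, $b(x)=\pm x$, and let $\mu_1$ have density $x^{-2}$ on $[1,\infty)$. All plans have the same infinite value, so $\mu_0\otimes\mu_1$ is optimal without being monotone.
\end{remark}

\section{Equivalence of the two problems via sorted samples}\label{sec:proof}

Given a plan $\pi$, let $(A_1,Z_1),(A_2,Z_2),\dots$ be independent with law $\pi$, and put $B_k=b(Z_k)$. For fixed $n$, list $A_1,\dots,A_n$ as $A_{(1)}\le\dots\le A_{(n)}$. Separately, list $Z_1,\dots,Z_n$ as $Z_{(1)},\dots,Z_{(n)}$ so that the values $B_{(k)}=b(Z_{(k)})$ are nondecreasing, breaking ties by index. Let $U$ be uniform on $(0,1)$ and independent of the sample, so that $K=\lceil nU\rceil$ is uniform on $\{1,\dots,n\}$. Define
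\[
\pi_n=\text{the law of }(A_{(K)},Z_{(K)}).
\]

\begin{lemma}\label{lem:sort}
For every plan $\pi$ and every $n\ge2$:
\begin{itemize}
\item[(a)] $\pi_n$ is a plan, and $\gamma_{\pi_n}=\gamma_\pi$;
\item[(b)] $J(\pi_n)\ge J(\pi)$, with equality if and only if $\pi$ is monotone;
\item[(c)] $J(\pi_n)\to\Risk(b_\#\gamma_\pi)$ as $n\to\infty$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Permuting a list does not change the law of a uniformly chosen entry. So $A_{(K)}$ has law $\mu_0$ and $Z_{(K)}$ has law $\gamma_\pi$.

(b) If $(A_i,B_i)$ and $(A_j,B_j)$ are discordant, exchanging $A_i$ and $A_j$ increases $\sum_{k\le n} A_kB_k$ by $-(A_i-A_j)(B_i-B_j)>0$. There are finitely many arrangements, so repeated exchanges end in one with no discordant pair; up to order, this is the list of pairs $(A_{(k)},B_{(k)})$. Hence the gain
\[
G=\frac1n\sum_{k=1}^nA_{(k)}B_{(k)}-\frac1n\sum_{k=1}^nA_kB_k
\]
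is nonnegative, and vanishes exactly when the sample has no discordant pair. Thus $J(\pi_n)-J(\pi)=\E G\ge0$, with equality exactly when the set of discordant pairs is $\tau_\pi\otimes\tau_\pi$-null. This set is open, so it is null if and only if it misses the support $\spt\tau_\pi\times\spt\tau_\pi$, that is, if and only if $\pi$ is monotone.

(c) Let $F$ and $q$ be the distribution and quantile functions of $b_\#\gamma_\pi$, and let $F_n(t)$ be the fraction of $B_1,\dots,B_n$ that are at most $t$. By the strong law of large numbers, almost surely $F_n(t)\to F(t)\ne U$ for every rational $t$. For each such $t$ and all large $n$ we then have
\[
B_{(K)}\le t\iff U\le F_n(t)\iff U<F(t)\iff q(U)\le t .
\]
The last step holds because $\{q\le t\}$ is an initial interval of length $F(t)$. Hence $B_{(K)}\to q(U)$ almost surely. Since $\{\alpha\le t\}$ is an initial interval of length $F_{\mu_0}(t)$, the same argument gives $A_{(K)}\to\alpha(U)$.

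Now $|A_{(K)}B_{(K)}|\le\alpha(1)|B_{(K)}|$, and by (a) the variable $B_{(K)}$ has the same integrable law for every $n$. The products are therefore uniformly integrable, and
\[
J(\pi_n)=\E\big[A_{(K)}B_{(K)}\big]\longrightarrow\E\big[\alpha(U)q(U)\big]=\Risk(b_\#\gamma_\pi).\qedhere
\]
\end{proof}

We can now deduce Theorem 18 of \cite{EMNP}.

\begin{theorem}[Ennaji--M\'erigot--Nenna--Pass]\label{thm:main}
A plan $\pi$ solves \eqref{eq:ot} if and only if $\gamma_\pi$ solves \eqref{eq:risk} and the support of $\tau_\pi$ is monotone increasing. The two problems have the same supremum, whether or not it is attained.
\end{theorem}

\begin{proof}
Let $V$ be the supremum in \eqref{eq:risk}. By (b) and (c), every plan satisfies
\begin{equation}\label{eq:bound}
J(\pi)\le\Risk(b_\#\gamma_\pi),\quad\text{with equality if $\pi$ is monotone.}
\end{equation}
By (a) and (c) applied to $\mu_0\otimes\gamma$, every $\Risk(b_\#\gamma)$ is a limit of values of $J$. Hence $\sup J=V$.

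If $\pi$ is monotone and $\gamma_\pi$ is optimal, then \eqref{eq:bound} gives $J(\pi)=V$. Conversely, if $J(\pi)=V$, then $\gamma_\pi$ is optimal by \eqref{eq:bound}, and $\pi$ is monotone by (b), because $J(\pi_2)$ cannot exceed $J(\pi)$.
\end{proof}

\begin{remark}[Unbounded spectral functions]
The same proof covers the version in \cite[Proposition 8 and Remark 9]{CMN}, where $\alpha\in L^p(0,1)$ and $b\in L^{p'}(\gamma)$ for all $\gamma$, with conjugate exponents $1<p,p'<\infty$. Uniform integrability now follows from $|A_{(K)}B_{(K)}|\le A_{(K)}^p+|B_{(K)}|^{p'}$, since each term on the right has an integrable law that does not depend on $n$.
\end{remark}

\section{Attainment and heavy tailed outputs}\label{sec:heavy}

We end with two complements. Assume here only that the positive part $b^+$ is integrable for every $\gamma\in\Gamma(\mu_1,\dots,\mu_d)$, as happens when $b$ is bounded above. Both objectives then take values in $[-\infty,\infty)$.

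\begin{remark}[Attainment]\label{rem:lift}
Section \ref{sec:proof} only needed to approach $\Risk(b_\#\gamma)$. A plan attaining it is given by the distributional transform \cite{Ruschendorf}, whose construction we recall. Let $F$ and $q$ be the distribution and quantile functions of $\nu=b_\#\gamma$, and draw $Z$ from $\gamma$. If $b(Z)$ is an atom $y$ of $\nu$, draw $W$ uniformly from the interval $\{q=y\}$, which has length $\nu(\{y\})$. Otherwise put $W=F(b(Z))$.

Then $(W,b(Z))$ has the law of $(U,q(U))$. Over each atom this holds by construction. Away from the atoms it holds because $F(q(U)-)\le U\le F(q(U))$ forces $U=F(q(U))$. So the law $\pi$ of $(\alpha(W),Z)$ is a plan with $\gamma_\pi=\gamma$ and $J(\pi)=\Risk(b_\#\gamma)$.
\end{remark}

\begin{proposition}
Theorem \ref{thm:main} remains true under the assumption of this section, provided the supremum $V$ in \eqref{eq:risk} is not $-\infty$. Moreover, every solution of \eqref{eq:risk} equals $\gamma_\pi$ for some solution $\pi$ of \eqref{eq:ot}.
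\end{proposition}

\begin{proof}
The truncation $\max(b,-N)$ satisfies \eqref{eq:int}. It replaces each quantile function $q$ by $\max(q,-N)$, and it creates no discordant pair, so monotone plans stay monotone. Applying \eqref{eq:bound} to it and letting $N\to\infty$ gives \eqref{eq:bound} for $b$, by monotone convergence. Together with Remark \ref{rem:lift}, this yields $\sup J=V$, the ``if'' part of the theorem, and the last assertion.

If $J(\pi)=V$, then $\gamma_\pi$ is optimal by \eqref{eq:bound}. Also $J(\pi)$ is finite, so the products $A_kB_k$ are integrable. This is the only integrability needed in the proof of Lemma \ref{lem:sort}(b), which therefore shows again that $\pi$ is monotone.
\end{proof}

In particular, the theorem holds whenever the objectives are defined and the optimal value is finite. By Remark \ref{rem:setting}, it can fail for either infinite value.

\end{document}
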